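\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\C{{\mathbb C}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\F{{\mathcal F}}
\def\I{\mathrm{i}}
\def\Id{\mathrm{Id}}
\def\eps{\varepsilon}
\def\br{\mathbf{r}}
\def\brho{\boldsymbol{\rho}}
\def\etal{{\em et al.}}

\title[Capacity of WDM PONs under Hard Latency Bounds]{Traffic Capacity of Large WDM Passive Optical Networks under Hard Latency Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a wavelength division multiplexing (WDM) passive optical network, frequent visits to the network units keep latency low but consume capacity through switch overhead. The paper determines this trade-off, over all bandwidth allocation algorithms, to within a small number of wavelengths. The model is a multiserver polling system with server limits, grant limits, deterministic overheads and divisible stationary traffic. Each unit has a hard bound on the time it may be left unserved. An explicit function $U$ of the loads is a lower bound on the number $L$ of wavelengths. If the units have a common overhead and each has enough tunable transmitters for its own demand, we prove that $U<L-C\log^8L$ is sufficient, where $C$ is an absolute constant. If the overheads differ by a factor $\kappa$, the margin is $C\log(\kappa L)\log^7L$. The allocation is a precomputed timetable. It is obtained by showing that many periodic signals of different shapes and periods can be made to cancel, at all times, by very small changes in their speeds.
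\end{abstract}

\maketitle

\section{Introduction}
In a passive optical network (PON), the optical network units (ONUs) placed near the users share one fibre towards an optical line termination. With wavelength division multiplexing (WDM) the fibre carries $L$ upstream channels, but ONU $i$ can use only $t_i$ of them at a time, one for each of its tunable transmitters. A dynamic bandwidth allocation (DBA) algorithm decides when each ONU is visited by a wavelength. A visit costs a switch overhead $\Delta_i$ and allows queue $j$ of the ONU to transmit for at most $d_{ij}$ seconds.

Antunes, Fricker, Robert and Roberts~\cite{AFRR} modelled this network as a multiserver polling system and asked for its fundamental traffic capacity. They evaluated two polling rules under a mean field assumption. They found that overhead has a significant cost, and advised making grants as large as the worst case latency allows. This leads to the question studied here. If ONU $i$ may never be left without a wavelength for more than $\theta_i$ seconds, which loads can the best DBA carry?

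Let $\rho_{ij}$ be the load of queue $(i,j)$ and $\rho_i=\sum_j\rho_{ij}$. Counting visits shows that ONU $i$ occupies on average at least
\begin{equation}\label{eq:u}
u_i=\rho_i+\Delta_if_i,\qquad\text{where}\quad
f_i=\max\left\{\max_j\frac{\rho_{ij}}{d_{ij}},\ \frac{1-\rho_i}{\Delta_i+\theta_i}\right\},
\end{equation}
wavelengths. It is therefore necessary that $u_i\leq t_i$ and $U=\sum_iu_i\leq L$.

The difficulty lies in the converse. Visits cannot be interrupted, they have different lengths and they recur at different rates. If the ONUs behave independently, as in the mean field picture, the number of visits in progress typically fluctuates by order $\sqrt L$. A hard guarantee must moreover cover the largest fluctuation that ever occurs. For instance, strictly periodic visits with rationally independent frequencies eventually overlap at all ONUs at once.

\paragraph*{Related work}
The stability of multiserver polling systems was studied by Fricker and Ja\"{\i}bi~\cite{FJ} and by Down~\cite{Down}. Server limits appear in Borst and van der Mei~\cite{BM}. Antunes, Fricker and Roberts~\cite{AFR} posed stability under both server limits and limited service as an open problem. These works analyse given polling rules and impose no bound on vacations.

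Hard bounds on the time between visits belong to pinwheel scheduling, introduced by Holte \etal~\cite{Holte}. For tasks of unit length on one server, Kawamura~\cite{Kaw} proved that utilization $5/6$ is always feasible. G\k{a}sieniec \etal~\cite{GJK} reached $1-O(a^{-1/2})$ when all periods are at least $a$. Their question whether the square root can be improved is taken up in the recent preprint~\cite{Pin}. For unit tasks with integer periods and total utilization $U$, Bar-Noy and Ladner~\cite{BL} need $U+O(\log U)$ servers.

When all visits have the same length, our scheduling problem reduces to pinwheel scheduling by spacing their starts evenly, and no novelty is claimed for that case. In a PON the lengths depend on the loads, and evenly spaced starts no longer give evenly spaced ends. The closest work we know for arbitrary lengths is that of Bar-Noy, Ladner, Tamir and VanDeGrift~\cite{BLTV}. They give an $8$-approximation, and schedules with $2(1+\eps)U$ servers plus a logarithmic term. Proposition~\ref{prop:timetable} below has leading term $U$ and a polylogarithmic remainder. It lets a task change server between visits, as tunable transmitters allow.

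\vspace{2mm}
\noindent
{\em Polling without Fluctuations}: The main contribution of the paper, Proposition~\ref{prop:main}, is that the fluctuations can be almost entirely removed. Let $\kappa$ be the ratio of the largest overhead to the smallest. For divisible stationary traffic, with no independence assumption, the conditions
\[
u_i<t_i\ \text{ for all } i,\qquad U<L-C\log(\kappa L)\log^7L
\]
ensure that some DBA is stable and meets every latency bound. The constant $C$ is absolute, so the margin does not depend on the number of ONUs, the loads, the grant limits or the latency bounds. In particular, when the stability conditions of~\cite{AFRR} hold, the {\em mean} vacation computed there is the smallest attainable {\em worst case} vacation, up to this margin in the number of wavelengths.

The result is asymptotic in nature, since $C$ is large. It concerns the best DBA and says nothing about the stability of the two polling rules of~\cite{AFRR}.

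The proof rests on a cancellation property of periodic signals of arbitrary shape, Proposition~\ref{prop:cancel}. Three known ideas enter its proof. Treating half of the signals at a time is Beck's partial colouring scheme~\cite{Beck}. Using small random steps that preserve a list of linear constraints follows Bansal~\cite{Bansal} and Lovett and Meka~\cite{LM}. Setting aside signals of high leverage is related to the row reweighting of Cohen \etal~\cite{Cohen}.

Section~\ref{sec:dba} describes the model and derives the necessary conditions. The capacity results are obtained in Section~\ref{sec:capacity} from the existence of suitable timetables. These are constructed in Section~\ref{sec:timetables} using the cancellation property, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:conclusion} lists some remaining questions.

\section{Dynamic bandwidth allocation}\label{sec:dba}
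We use the polling model of~\cite{AFRR} but leave the order of visits and the size of grants to the DBA.

\subsection{Notation and assumptions}
There are $N$ ONUs and $L\geq2$ wavelengths. ONU $i$ has $t_i$ transmitters and finitely many queues. A {\em visit} to ONU $i$ occupies one wavelength and one of its transmitters, without interruption, for a time $\Delta_i+\sum_jg_{ij}$. Here $\Delta_i>0$, and the DBA chooses grants $g_{ij}\in[0,d_{ij}]$ with $0<d_{ij}<\infty$. Tuning takes no time beyond $\Delta_i$. We write $\kappa=\max_i\Delta_i/\min_i\Delta_i$.

Service is gated and work is divisible. At the start of a visit, the amount $\min(g_{ij},W_{ij})$ is removed from the backlog $W_{ij}$ of queue $(i,j)$. A DBA may leave a wavelength idle and may issue a grant that is not filled.

The work $A_{ij}(s,t]$ arriving at queue $(i,j)$ is a stationary random measure, and $A_{ij}(0,t]/t$ converges almost surely to a finite constant $\rho_{ij}$. Arrivals may be dependent in time and between queues. The load vector is $\brho=(\rho_{ij})$. For any nonnegative vector $\br=(r_{ij})$, we define $r_i$, $f_i(\br)$, $u_i(\br)$ and $U(\br)$ as in~\eqref{eq:u}. These functions are continuous and $f_i(\br)>0$.

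The system is {\em stable} if each family $(W_{ij}(t),t\geq0)$ is tight. A {\em vacation} of an ONU is a maximal interval, after its first visit, during which it holds no wavelength. A DBA {\em meets the latency bounds} $\theta_i\in(0,\infty)$ if every ONU is visited and no vacation of ONU $i$ is longer than $\theta_i$. Logarithms are natural unless otherwise indicated.

\subsection{Necessary conditions}
The following holds for every DBA, including one that knows future arrivals.

\begin{proposition}\label{prop:necessary}
If a DBA is stable and meets the latency bounds, even only from an almost surely finite time on, then $u_i(\brho)\leq t_i$ for all $i$ and $U(\brho)\leq L$.
\end{proposition}

\begin{proof}
By tightness, all $W_{ij}(t)/t$ tend to $0$ almost surely along some sequence $t\to\infty$. Fix a sample path. Along a subsequence, the number of visits to ONU $i$ begun in $[0,t]$ and their total duration, both divided by $t$, converge to limits $\nu_i$ and $o_i$. Visits have bounded length, so $o_i\leq t_i$ and $\sum_io_i\leq L$.

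The grants must carry the load, whence $\nu_id_{ij}\geq\rho_{ij}$ and $o_i\geq\rho_i+\Delta_i\nu_i$. Each vacation follows a visit, whence $1-o_i\leq\theta_i\nu_i$. The last two inequalities give $\Delta_i(1-o_i)\leq\theta_i(o_i-\rho_i)$, i.e., $o_i\geq\rho_i+\Delta_i(1-\rho_i)/(\Delta_i+\theta_i)$. Thus $o_i\geq u_i(\brho)$.
\end{proof}

\section{Large system capacity}\label{sec:capacity}
In this section we show that the conditions of Proposition~\ref{prop:necessary} are sufficient up to a small number of wavelengths.

\subsection{Timetables}
A {\em task} is a pair $(b,T)$ with $0<b\leq T$. It has visit length $b$, cycle time $T$ and utilization $b/T$. A {\em timetable} gives each task a two-sided sequence of starting times whose consecutive differences lie in $[b,T]$. A start at $s$ produces the visit $[s,s+b)$.

The {\em width} of a timetable is the largest number of visits in progress at one time. The visits starting in $[0,\infty)$ can be carried by that number of wavelengths: take them in order of their starts and give each a free wavelength.

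\begin{proposition}\label{prop:timetable}
Consider a finite family of tasks with total utilization $U_0\leq M$, where $M\geq2$ is an integer, and with visit lengths within a factor $B$ of each other. It has a timetable of width at most
\[
U_0+C_1\log(MB)\log^7M,
\]
where $C_1$ is an absolute constant.
\end{proposition}

The proof occupies Sections~\ref{sec:timetables} and~\ref{sec:proof}.

\subsection{Server limits, grant limits and latency bounds}
We can now state the main result.

\begin{proposition}\label{prop:main}
There is an absolute constant $C$ such that the following holds with $E(L)=C\log(\kappa L)\log^7L$. If
\begin{equation}\label{eq:sufficient}
u_i(\br)<t_i\ \text{ for all } i\qquad\text{and}\qquad U(\br)<L-E(L),
\end{equation}
there is a DBA, depending on $\br$ but not on the traffic, that meets the latency bounds and satisfies, on every sample path,
\begin{equation}\label{eq:backlog}
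W_{ij}(t)\leq W_{ij}(0)+t_id_{ij}+\sup_{0\leq s\leq t}\bigl(A_{ij}(s,t]-r_{ij}(t-s)\bigr).
\end{equation}
In particular, if $\brho$ satisfies~\eqref{eq:sufficient}, some DBA is stable and meets the latency bounds.
\end{proposition}

\begin{proof}
Write $f_i$ and $u_i$ for the values at $\br$. To avoid very long visits, put
\[
f_i'=\max\{f_i,\ r_i/(L\Delta_i)\},\qquad u_i'=r_i+\Delta_if_i'.
\]
Then $u_i'\leq(1+1/L)u_i$, so that $\sum_iu_i'\leq U(\br)+1\leq L+1$.

Suppose first that $u_i'\leq t_i$. Every visit to ONU $i$ is given the grants $r_{ij}/f_i'\leq d_{ij}$. Its length $b_i=u_i'/f_i'$ lies in $[\Delta_i,(L+1)\Delta_i]$. The ONU receives $\lfloor u_i'\rfloor$ private wavelengths, on which such visits follow each other without pause. If the fractional part $\{u_i'\}$ is positive, it also receives the task $(b_i,b_i/\{u_i'\})$. This uses $\lceil u_i'\rceil\leq t_i$ transmitters. If $u_i'\geq1$ the ONU has no vacations. Otherwise its cycle time is $1/f_i'$ and its vacations last at most
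\[
1/f_i'-b_i=(1-r_i)/f_i'-\Delta_i\leq\theta_i.
\]

If instead $u_i'>t_i$, the ONU receives $t_i$ private wavelengths. They carry visits with grants $r_{ij}/f_i$, without pause. These occur at total rate $t_if_i/u_i\geq f_i$.

Apply Proposition~\ref{prop:timetable} to the tasks, with $M=L+1$ and $B=(L+1)\kappa$. Including the private ones, the number of wavelengths used is at most
\[
\sum_iu_i'+C_1\log(MB)\log^7M\leq U(\br)+E(L)\leq L
\]
for a suitable $C$.

A transmitter whose starts are at most $T$ apart makes at least $(t-s)/T-1$ starts in $(s,t]$. The grants issued to queue $(i,j)$ in $(s,t]$ therefore total at least $r_{ij}(t-s)-t_id_{ij}$. Let $s$ be the last start in $(0,t]$ that emptied the queue, or $s=0$ if there is none. All grants in $(s,t]$ are filled, and~\eqref{eq:backlog} follows.

Finally, if $\brho$ satisfies~\eqref{eq:sufficient}, so does some $\br$ with $r_{ij}>\rho_{ij}$ for all $i,j$. As in Loynes~\cite{Loynes}, the supremum in~\eqref{eq:backlog} is stochastically smaller than $\sup_{s\geq0}(A_{ij}(-s,0]-r_{ij}s)$. This is almost surely finite because, by the ergodic theorem, forward and backward averages have the same limit.
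\end{proof}

\subsection{The mean field formula}
Let $t_i=1$ and $\rho_i<1$ for all $i$, and let $\rho=\sum_i\rho_i<L<N$. With $\nu_i=(1-\rho_i)/(\Delta_i+\theta)$, Equations (3) and (4) of~\cite{AFRR} define the mean field vacation $\theta$ by
\[
\frac{\theta\sum_i\nu_i}{\sum_i\Delta_i\nu_i}=\frac{N-L}{L-\rho}.
\]
On each side, numerator and denominator add up to $N-\rho$. The equation is thus equivalent to
\begin{equation}\label{eq:mf}
\sum_i\left(\rho_i+\Delta_i\frac{1-\rho_i}{\Delta_i+\theta}\right)=L.
\end{equation}
The stability conditions derived in~\cite{AFRR} under the mean field assumption are
\begin{equation}\label{eq:mfstable}
\rho_i+\frac{\rho_{ij}}{d_{ij}}(\Delta_i+\theta)<1\quad\text{for all } i,j.
\end{equation}
The next result gives these formulas a meaning that does not depend on that assumption.

\begin{corollary}
Let $\theta$ solve~\eqref{eq:mf}. With $L$ wavelengths, no stable DBA meets a common latency bound smaller than $\theta$. If~\eqref{eq:mfstable} holds and $L'-E(L')>L$, some DBA with $L'$ wavelengths is stable and meets the common latency bound $\theta$. For a common overhead one can take $L'=L+O(\log^8L)$.
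\end{corollary}

\begin{proof}
The left hand side of~\eqref{eq:mf} is strictly decreasing in $\theta$, so a smaller bound gives $U>L$. Condition~\eqref{eq:mfstable} says that, for $\theta_i=\theta$, the second term attains the maximum in~\eqref{eq:u}. Then $U=L$ and $u_i=1-\theta f_i<1$. Apply Propositions~\ref{prop:necessary} and~\ref{prop:main}.
\end{proof}

\subsection{Local stability and unknown loads}
Bound~\eqref{eq:backlog} involves only the traffic of queue $(i,j)$. This queue is therefore stable whenever $\rho_{ij}<r_{ij}$, even if all the others are saturated. Knowledge of the loads can be dispensed with, at the price of a transient period.

\begin{corollary}
There is a DBA that observes past arrivals but does not know $\brho$ and has the following property. Whenever $\brho$ satisfies~\eqref{eq:sufficient}, it is stable and meets the latency bounds from an almost surely finite time on.
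\end{corollary}

\begin{proof}
Let $(\br^k)$ list the positive rational vectors that satisfy~\eqref{eq:sufficient}, each infinitely often. Stage $k$ runs the DBA for $\br^k$ until the first later integer time $t$ at which $A_{ij}(0,t]>(1-1/k)r^k_{ij}t$ for some queue. The visits in progress are then completed and stage $k+1$ begins.

Some listed vector exceeds $\brho$ in every coordinate. Since stage $k$ does not begin before time $k-1$, a sufficiently late stage using this vector would never end. There is thus almost surely a last stage $k$, and it satisfies $\rho_{ij}\leq(1-1/k)r_{ij}^k<r_{ij}^k$. Bound~\eqref{eq:backlog} applies from its beginning. Tightness follows on restricting to the event that $k$ and this beginning are bounded by a large constant.
\end{proof}

\subsection{Impact of overhead}
A term proportional to $\log\kappa$ cannot be removed from the margin. That widely spread lengths are an obstacle was observed in~\cite{BLTV}.

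\begin{proposition}
Let $t_i=1$ and $\Delta_i=\theta_i=3^i$ for $1\leq i\leq N$, with zero loads. Then $U=N/2$ and $\kappa=3^{N-1}$, but the latency bounds cannot be met with fewer than $N$ wavelengths.
\end{proposition}

\begin{proof}
Consider an interval of length $3\Delta_i$ that begins after all ONUs have been visited. Either ONU $i$ holds a wavelength throughout its first third, or a visit to ONU $i$ starts within its first two thirds. In both cases the ONU holds a wavelength throughout a subinterval of length $\Delta_i$. Starting from a late visit to ONU $N$, we obtain nested intervals, in the last of which all ONUs hold a wavelength.
\end{proof}

\section{Construction of timetables}\label{sec:timetables}
Proposition~\ref{prop:timetable} is deduced here from the following cancellation property.

\begin{proposition}\label{prop:cancel}
There are absolute constants $c_1>0$ and $n_0$ such that the following holds for $n\geq n_0$ and $K=\lfloor c_1n/\log^6n\rfloor$. Let $T_1,\ldots,T_n\in[T,2T]$ with $T>0$. Let $S_1,\ldots,S_n$ be real trigonometric polynomials of period $1$ and degree at most $K$, whose Fourier coefficients have modulus at most $2$.

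Then there are a set $I$ of at least $n/2$ indices and continuous, piecewise linear functions $\phi_i:\R\to\R$, $i\in I$, with slopes in $[1/T_i,(1+3/K)/T_i]$, such that
\[
\left|\sum_{i\in I}\left(S_i(\phi_i(t))-\int_0^1S_i\right)\right|\leq1\qquad\text{for all } t\in\R.
\]
\end{proposition}

\subsection{Comparable cycle times}
We use Selberg's majorant~\cite[Chapter~1]{Mont}. For $0<u<1$ and $K\geq1$, there is a real trigonometric polynomial of period $1$, degree at most $K$ and mean $u+1/(K+1)$ that is everywhere at least the indicator function of $[0,u]+\Z$. Since it is nonnegative, its Fourier coefficients are bounded by its mean.

\begin{corollary}\label{cor:octave}
Any $n$ tasks with cycle times in $[T,2T]$ and total utilization $U_0$ have a timetable of width at most $U_0+O(\log^7(2n))$.
\end{corollary}

\begin{proof}
Suppose $n\geq n_0$ and put $u_i^*=(1+3/K)b_i/T_i$. Let $S_i$ be Selberg's majorant for $[0,u_i^*]$ if $u_i^*<1$, and let $S_i=1$ otherwise. Take $I$ and $\phi_i$ from Proposition~\ref{prop:cancel}.

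If $i\in I$ and $u_i^*<1$, start a visit whenever $\phi_i$ is an integer. The gaps lie between $T_i/(1+3/K)>b_i$ and $T_i$. During a visit $\phi_i$ advances by at most $u_i^*$, so that $S_i(\phi_i(t))\geq1$. If $i\in I$ and $u_i^*\geq1$, use any admissible starting times. The tasks in $I$ then have width at most
\[
\sup_t\sum_{i\in I}S_i(\phi_i(t))\leq\sum_{i\in I}\frac{b_i}{T_i}+\frac{4n}{K}+1=\sum_{i\in I}\frac{b_i}{T_i}+O(\log^6n).
\]
Repeat with the remaining tasks. After at most $\log_2n$ rounds fewer than $n_0$ are left, and they add at most $n_0$ to the width.
\end{proof}

\subsection{Arbitrary cycle times}
The reduction to this case uses rounding and powers of two, as is usual in pinwheel scheduling~\cite{Holte,GJK}.

\begin{proof}[Proof of Proposition~\ref{prop:timetable}]
Scale time so that all visit lengths lie in $[1/B,1]$. Round each cycle time down to a number $a2^k$ with $a\in\{M,\ldots,2M-1\}$ and $k\in\Z$. The total utilization grows by at most $U_0/M\leq1$. A task whose utilization now exceeds $1$ is set aside with its original cycle time. It adds at most $1$ to the width, which is less than its rounded utilization.

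The tasks with $k\geq0$ have utilization at most $1/2$. For each $a$, group them into bundles of utilization at most $1/2$, at most one of which has utilization $1/4$ or less. There are at most $M+4(M+1)$ bundles in all. Replace a bundle of utilization $u$ by the single task $(au+1,a)$, which is allowed since $au+1\leq a$. This adds at most $1/M$ per bundle to the total utilization, and so at most $7$ altogether.

To recover the members of a bundle, number the visits of the new task consecutively and take the members in order of increasing $k$. A member with cycle time $a2^k$ is placed in all the visits of a least filled residue class modulo $2^k$, just after the members already there. The filled length is constant on each such class, so the member always has the same offset. Its starts are therefore at most $a2^k$ apart. The average filled length never exceeds $au$, so the member ends by offset $au+1$.

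All cycle times now lie in $[1/B,2M)$, and $k$ takes $O(\log(MB))$ values. As long as two tasks have the same cycle time and both have utilization at most $1/2$, merge them by concatenating their visits. For each $k$ there remain at most $M+2(M+8)$ tasks, with cycle times in $[M2^k,2M2^k]$. Apply Corollary~\ref{cor:octave} for each $k$ and add the widths.
\end{proof}

\section{Proof of the cancellation property}\label{sec:proof}
We group the harmonics of the $n$ signals into narrow frequency cells and make those of each cell add up to zero. There are far fewer cells than signals, so these constraints can be met by slightly biasing a random choice of phases. The harmonics of one cell rotate at almost the same speed, so the biases need only vary slowly.

Notation in this section is independent of that used for the PON, and $\I=\sqrt{-1}$. Put
\[
\eta=\frac{c_0}{\log^4n},\qquad K=\left\lfloor\frac{\eta n}{72\log^2n}\right\rfloor,\qquad\eps=\frac1K.
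\]
Here $c_0\in(0,1)$ is a small absolute constant, fixed in Section~\ref{sec:speed}, and $c_1=c_0/72$. Constants implied by $O(\cdot)$ are absolute and do not depend on $c_0$. The integer $n$ is large in terms of $c_0$.

\subsection{Frequency cells}
Scale time so that $2\pi/T_i\in[1,2]$. Let $\omega_i$ be the smallest multiple of $1/n$ with $(1-\eps)\omega_i\geq2\pi/T_i$. Since $1/n=o(\eps)$, we have $\omega_i\in[1,3]$ and $(1+\eps)\omega_i\leq(1+3\eps)2\pi/T_i$. We take $\phi_i=\omega_iy_i/2\pi$, where $y_i(t)$ is to be piecewise linear with slopes in $[1-\eps,1+\eps]$. The slopes of $\phi_i$ are then as required, and the sum to be bounded is the real part of
\begin{equation}\label{eq:sum}
\sum_{i\in I}\sum_{k=1}^K2\widehat S_i(k)\,e^{\I k\omega_iy_i(t)}.
\end{equation}
Replace by zero every coefficient $2\widehat S_i(k)$ of modulus less than $n^{-2}$. This changes~\eqref{eq:sum} by at most $K/n=o(1)$.

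The {\em cells} are the intervals $[\lambda_c,(1+\eps)\lambda_c)$ with $\lambda_c=(1+\eps)^c\leq3K$, $c\geq0$. There are at most $3K\log n\leq n$ of them. Since $K/(K-1)>1+\eps$, a cell contains at most one of the frequencies $\omega_i,2\omega_i,\ldots,K\omega_i$. Denote this frequency by $\lambda_{ic}$ and its coefficient in~\eqref{eq:sum} by $a_{ic}$. If there is none, put $\lambda_{ic}=\lambda_c$ and $a_{ic}=0$.

For a set $I$ of signals let $w_c=\sum_{i\in I}|a_{ic}|^2$. Start with all $n$ signals. As long as some $i\in I$ has $\sum_c|a_{ic}|^2/w_c>\eta$, where $0/0=0$, remove it and update the $w_c$. If $a_{ic}\neq0$ then $n^4w_c\geq1$. The removal therefore decreases $\sum_c\log(1+n^4w_c)$ by at least
\[
\sum_c\frac{n^4|a_{ic}|^2}{1+n^4w_c}\geq\frac12\sum_c\frac{|a_{ic}|^2}{w_c}>\frac\eta2.
\]
This potential is nonnegative and initially at most $3K\log n\cdot\log(1+16n^5)\leq18K\log^2n$. Hence at most $36K\log^2n/\eta\leq n/2$ signals are removed. Those that remain form the set $I$.

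Discard the cells with $w_c=0$ and let $D$ be the number of the others. We may assume $D\geq1$. With $q_{ic}=a_{ic}/\sqrt{w_c}$ we have
\begin{equation}\label{eq:q}
\sum_{i\in I}|q_{ic}|^2=1,\qquad\sum_c|q_{ic}|^2\leq\eta.
\end{equation}
Split $I$ into two {\em groups} $I_0$ and $I_1$, each of which contributes at least $1/4$ to the first sum for every $c$. This is possible since, by Hoeffding's inequality, a uniform random split fails for a given $c$ with probability at most $2e^{-1/(8\eta)}$. The index of $I_j$ is read modulo~$2$.

We regard $\C^D$ as a real Euclidean space, with $\langle p,z\rangle=\mathrm{Re}\sum_c\overline{p_c}z_c$. Matrices with columns in $\C^D$ act on real vectors, and transposes refer to this structure. Put $\delta_{ic}=(\lambda_{ic}-\lambda_c)/(\eps\lambda_c)\in[0,1)$ and define vectors $v_i(y)$ and $v_i^\circ(y)$ by
\[
v_{ic}(y)=q_{ic}e^{\I\lambda_{ic}y},\qquad v^\circ_{ic}(y)=\delta_{ic}v_{ic}(y).
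\]
They have norm at most $\sqrt\eta$ and period $H=2\pi n$ in $y$.

\subsection{Random displacements}
Let $\gamma_v$ be the centred Gaussian density of variance $v$. We have
\[
|\gamma_3'(x)|/\gamma_{15}(x)=(\sqrt5/3)|x|e^{-2x^2/15}<1.
\]
For a {\em tilt} $\xi\in[-1/2,1/2]$, the function $\pi_\xi=\gamma_{15}-\xi\gamma_3'$ is thus a probability density, and
\begin{gather}
(1-|\xi|)\gamma_{15}\leq\pi_\xi\leq(1+|\xi|)\gamma_{15},\label{eq:density}\\
\int e^{\I sx}\pi_\xi(x)\,dx=e^{-15s^2/2}+\I\xi se^{-3s^2/2}.\label{eq:fourier}
\end{gather}
Its quantile function $Q(\cdot,\xi)$ satisfies
\begin{equation}\label{eq:quantile}
|\partial Q/\partial\xi|=\gamma_3(Q)/\pi_\xi(Q)\leq2\sqrt5<5.
\end{equation}

Put
\[
\tau=Hn^{-7},\qquad\sigma_j=2^{-j}n,\qquad J=\lceil5\log_2n\rceil,\qquad R=5\sqrt{\log n}.
\]
Until Section~\ref{sec:end}, time is restricted to the grid $\tau\Z$. Take independent variables $x_i$, uniform on $[0,H]$, and $Y_i^j$, uniform on $(0,1)$. Let $\F_j$ be generated by the $x_i$ and the $Y_i^l$ with $l\leq j$.

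Positions are defined in $J$ steps, starting from $y_i^0(t)=t+x_i$. At step $j$ the signals of $I_{j+1}$ keep their positions, while for $i\in I_j$
\[
y_i^j(t)=y_i^{j-1}(t)+\sigma_jX_i^j(t),\qquad X_i^j(t)=Q\bigl(Y_i^j,\xi_i^j(t)\bigr).
\]
Note that the same variable $Y_i^j$ serves for all $t$. The tilts $\xi_i^j(t)$, defined below, are $\F_{j-1}$-measurable. The argument $t$ is often omitted.

Consider the smoothed cell sums
\[
Z_c^j=\sum_{i\in I_j}e^{-\sigma_j^2\lambda_{ic}^2/2}v_{ic}(y_i^j)+\sum_{i\in I_{j+1}}e^{-\sigma_{j-1}^2\lambda_{ic}^2/2}v_{ic}(y_i^j).
\]
Since $16\sigma_j^2=\sigma_{j-2}^2$ and $4\sigma_j^2=\sigma_{j-1}^2$, Equation~\eqref{eq:fourier} gives
\begin{equation}\label{eq:drift}
\E(Z_c^j\mid\F_{j-1})=Z_c^{j-1}+\sum_{i\in I_j}\xi_i^j\,\I\sigma_j\lambda_{ic}e^{-\sigma_{j-1}^2\lambda_{ic}^2/2}v_{ic}(y_i^{j-1}).
\end{equation}

Cell $c$ is {\em active} at step $j$ if $\sigma_j\lambda_c\leq R$. No cell is active at step $1$ and all are active at step $J$. The tilts are chosen to make~\eqref{eq:drift} vanish on the active cells. For such a cell and $i\in I$, put
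\[
m_c^j=\sigma_j\lambda_ce^{-\sigma_{j-1}^2\lambda_c^2/2},\qquad
\beta_{ic}^j=\frac{\sigma_j\lambda_{ic}e^{-\sigma_{j-1}^2\lambda_{ic}^2/2}}{m_c^j}=1+O(\eps R^2).
\]
Let $z^j=(Z_c^{j-1}/m_c^j)_c$ and let $G_j$ be the matrix with columns $(\I\beta_{ic}^jv_{ic}(y_i^{j-1}))_c$, $i\in I_j$. In both, $c$ ranges over the active cells. On these cells~\eqref{eq:drift} equals $m_c^j(z^j+G_j\xi^j)_c$, which vanishes for
\begin{equation}\label{eq:tilt}
\xi^j=-G_j^{\mathsf T}(G_jG_j^{\mathsf T})^{-1}z^j.
\end{equation}

Step $j$ is {\em regular} at time $t$ if the inverse exists and all entries of~\eqref{eq:tilt} have modulus at most $1/J$. In that case~\eqref{eq:tilt} defines the tilts. Otherwise they are set to zero. A step with no active cell is regular, with zero tilts.

The tilts are thus always bounded by $1/J$. By induction they have period $H$ in $t$, so only $n^7$ grid times need be considered.

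\subsection{Covariance bounds}
We first show that the positions remain well spread. We use the matrix Bernstein inequality~\cite[Theorem~1.4]{Tropp}: if the $B_i$ are independent, centred, symmetric $d\times d$ matrices with $\|B_i\|\leq b$ and $\|\sum_i\E B_i^2\|\leq v$, then
\begin{equation}\label{eq:bernstein}
\P\left(\Bigl\|\sum_iB_i\Bigr\|\geq s\right)\leq2d\exp\left(-\frac{s^2}{2(v+bs/3)}\right).
\end{equation}

\begin{proposition}\label{prop:frame}
With probability at least $1-n^{-2}$, the following holds for all grid times $t$, all $0\leq j\leq J$ and both groups. The matrices $V$ and $V^\circ$ with columns $v_i(y_i^j(t))$ and $v_i^\circ(y_i^j(t))$, where $i$ ranges over the group, satisfy
\begin{equation}\label{eq:frame}
\tfrac1{40}\Id\preceq VV^{\mathsf T}\preceq2\,\Id,\qquad V^\circ V^{\circ\mathsf T}\preceq2\,\Id.
\end{equation}
\end{proposition}

\begin{proof}
Fix $t$, $j$ and the group. For $0\leq l\leq j$, let $P_{il}(y)$ be the mean of $v_i(y+\Gamma)v_i(y+\Gamma)^{\mathsf T}$, where $\Gamma$ is the displacement that signal $i$ would receive in steps $l+1,\ldots,j$ if all tilts were zero. Let $M_l$ be the sum of the $P_{il}(y_i^l)$ over the group. The summands are positive semidefinite with norm at most $\eta$, and $M_j=VV^{\mathsf T}$.

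The summands of $M_0$ are independent. The frequencies of one signal are distinct positive multiples of $1/n$. For $y$ uniform modulo $H$, this gives
\[
\E\langle p,v_i(y)\rangle^2=\frac12\sum_c|p_c|^2|q_{ic}|^2.
\]
Hence $\frac18\Id\preceq\E M_0\preceq\frac12\Id$. For $l\geq1$, the summands of $M_l$ are independent given $\F_{l-1}$ and, by~\eqref{eq:density},
\[
(1-1/J)M_{l-1}\preceq\E(M_l\mid\F_{l-1})\preceq(1+1/J)M_{l-1}.
\]

Whenever this conditional mean has norm at most $4$, we can apply~\eqref{eq:bernstein} with $b=\eta$, $v=4\eta$ and $d\leq2n$. It shows that $M_l$ is within $\zeta=O(\sqrt{\eta\log n})$ of its conditional mean, except with probability $n^{-20}$. The same holds for $M_0$ and its mean. Since $J\zeta=o(1)$, induction on $l$ gives, outside these exceptional events,
\begin{gather*}
\|M_l\|\leq(1+1/J)^l\bigl(\tfrac12+(l+1)\zeta\bigr)\leq2,\\
M_l\succeq\bigl(\tfrac18(1-1/J)^l-(l+1)\zeta\bigr)\Id\succeq\tfrac1{40}\Id.
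\end{gather*}
The argument for the upper bound applies equally to $v_i^\circ$. There are $O(n^7J^2)$ exceptional events in all.
\end{proof}

\subsection{Size and speed of the tilts}\label{sec:speed}
The error that one group has to correct is produced by the other group. It is therefore conditionally independent of the matrix used to correct it, and this is why the tilts are small.

\begin{proposition}\label{prop:tilts}
If $c_0$ is small enough then, with positive probability, every step $j\leq J$ is regular at every grid time $t$ and
\begin{equation}\label{eq:speed}
\|\xi^j(t+\tau)-\xi^j(t)\|_\infty\leq\frac{\tau\eps}{5J\sigma_j}.
\end{equation}
\end{proposition}

\begin{proof}
The assertion is trivial for step $1$. For $1\leq j<J$, let $\mathcal E_j$ be the event that it holds for steps $1,\ldots,j$ and that~\eqref{eq:frame} holds for the positions $y^{j-1}$, at all grid times and for both groups. This event belongs to $\F_{j-1}$. We show that, given $\F_{j-1}$ and on $\mathcal E_j$, the assertion fails for step $j+1$ with probability at most $n^{-2}$. Together with Proposition~\ref{prop:frame}, this bounds the total probability of failure by $Jn^{-2}<1$.

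All probabilities and expectations below are conditional on $\F_{j-1}$. Fix $t$. Vectors are restricted to the cells active at step $j+1$, and we may assume that there is at least one. On these cells $\sigma_j\lambda_c\leq2R$. Put
\[
\alpha=\tau\eps R/\sigma_j,\qquad\text{so that}\qquad n^{-8}\leq\alpha\leq n^{-2}\leq\eps,\qquad\tau\eps\lambda_c\leq2\alpha.
\]

A tilde denotes the value of a quantity at time $t+\tau$. For a vector indexed by cells, it also indicates that coordinate $c$ has been multiplied by $e^{-\I\lambda_c\tau}$. Applying this isometry to both $z^{j+1}$ and the columns of $G_{j+1}$ does not change~\eqref{eq:tilt}.

Write $y_i=y_i^{j-1}(t)$, $X_i=X_i^j(t)$ and $z=z^{j+1}(t)$. By~\eqref{eq:quantile} and~\eqref{eq:speed} for the earlier steps,
\begin{equation}\label{eq:increments}
\tilde y_i=y_i+\tau(1+e_i)\ \text{ with } |e_i|\leq\eps,\qquad\qquad|\tilde X_i-X_i|\leq\alpha.
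\end{equation}

\vspace{1mm}
\noindent{\em Matrix bounds.}
For $i\in I$ and $s\in\R$, define the vector $g_i(s)$ by
\[
g_{ic}(s)=\I\beta_{ic}^{j+1}v_{ic}(y_i+\sigma_js).
\]
Since $(\lambda_{ic}-\lambda_c)\sigma_j\leq2\eps R$,
\begin{equation}\label{eq:g}
g_{ic}(s)=\I e^{\I\lambda_c\sigma_js}v_{ic}(y_i)+O\bigl(\eps R^2(1+|s|)\bigr)|q_{ic}|.
\end{equation}
Moreover $\tilde g_{ic}(s)=g_{ic}(s)e^{\I\psi_{ic}}$, where
\[
\psi_{ic}=\tau(\lambda_{ic}-\lambda_c+\lambda_{ic}e_i)=\tau\lambda_c(\eps\delta_{ic}+e_i)+O(\alpha\eps)=O(\alpha).
\]
It follows that
\begin{equation}\label{eq:columns}
|g_i(s)|=|\tilde g_i(s)|=O(\sqrt\eta),\qquad|\tilde g_i(s)-g_i(s)|=O(\alpha\sqrt\eta),
\end{equation}
and that
\begin{multline}\label{eq:dg}
\tilde g_{ic}(s)-g_{ic}(s)=-\tau\lambda_ce^{\I\lambda_c\sigma_js}\bigl(\eps v_{ic}^\circ(y_i)+e_iv_{ic}(y_i)\bigr)\\
+O\bigl(\alpha\eps R^2(1+|s|)\bigr)|q_{ic}|.
\end{multline}

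Let $G(s)$ be the matrix with columns $g_i(s)$, where $i$ ranges over either one of the groups. The main terms of~\eqref{eq:g} and~\eqref{eq:dg} are the matrices $V$ and $V^\circ$, restricted to the active rows and multiplied by diagonal matrices. They are controlled by~\eqref{eq:frame}. For the remainders, note that by~\eqref{eq:q} a matrix with entries bounded by $\chi|q_{ic}|$ has norm at most $\chi\sqrt n$, and that $\eps R^2\sqrt n=o(1)$. We obtain
\begin{equation}\label{eq:norms}
\|G(s)\|+\|\tilde G(s)\|=O(1+|s|),\qquad\|\tilde G(s)-G(s)\|=O\bigl(\alpha(1+|s|)\bigr),
\end{equation}
and both $G(0)G(0)^{\mathsf T}$ and $\tilde G(0)\tilde G(0)^{\mathsf T}$ are at least $\frac1{50}\Id$.

The signals of $I_{j+1}$ do not move at step $j$, so $G_{j+1}$ is the matrix $G(0)$ of that group. In particular, the inverse in~\eqref{eq:tilt} exists at step $j+1$. Entry $i$ of~\eqref{eq:tilt} is $-\langle p_i,z\rangle$, where $p_i=(G_{j+1}G_{j+1}^{\mathsf T})^{-1}g_i(0)$. The vectors $p_i$ and $\tilde p_i$ are $\F_{j-1}$-measurable. From~\eqref{eq:columns}, \eqref{eq:norms} and the identity $\tilde A^{-1}-A^{-1}=\tilde A^{-1}(A-\tilde A)A^{-1}$, we get
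\begin{equation}\label{eq:dual}
|p_i|+|\tilde p_i|=O(\sqrt\eta),\qquad|\tilde p_i-p_i|=O(\alpha\sqrt\eta).
\end{equation}

\vspace{1mm}
\noindent{\em Mean of $z$.}
Recall that $z_c=Z_c^j/m_c^{j+1}$. If $c$ was active at step $j$ then $\E z_c=0$, because that step is regular. Otherwise $R<\sigma_j\lambda_c\leq2R$. In this case~\eqref{eq:drift} gives $|\E Z_c^j|\leq n(1+4R)e^{-2\sigma_j^2\lambda_c^2}$, while $m_c^{j+1}\geq e^{-\sigma_j^2\lambda_c^2/2}$. Hence $|\E z_c|\leq n(1+4R)e^{-3R^2/2}$. The same holds at time $t+\tau$, so that
\begin{equation}\label{eq:mean}
|\E z|+|\E\tilde z|\leq n^{-30}.
\end{equation}

\vspace{1mm}
\noindent{\em Fluctuations of $z$.}
For $l\in I_j$, the derivative of $z$ with respect to $X_l$ is $2g_l(X_l)$. Therefore
\[
z-\E z=2\sum_{l\in I_j}(h_l-\E h_l),\qquad h_l=\int_0^{X_l}g_l(s)\,ds.
\]
The same formula holds with tildes, and
\[
\tilde h_l-h_l=\int_0^{X_l}\bigl(\tilde g_l(s)-g_l(s)\bigr)\,ds+\int_{X_l}^{\tilde X_l}\tilde g_l(s)\,ds.
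\]
The pair $(h_l,\tilde h_l)$ is a function of $Y_l^j$, so these pairs are independent.

The density of $X_l$ is at most $2\gamma_{15}$. For a bounded real function $F$, the Cauchy--Schwarz inequality and~\eqref{eq:increments} give
\begin{align*}
\E\Bigl(\int_0^{X_l}F\Bigr)^2&\leq\int F(s)^2\,\E\bigl(|X_l|;|X_l|\geq|s|\bigr)\,ds=O(1)\int F(s)^2e^{-|s|}\,ds,\\
\E\Bigl(\int_{X_l}^{\tilde X_l}F\Bigr)^2&\leq\alpha\int F(s)^2\,\P\bigl(|X_l-s|\leq\alpha\bigr)\,ds=O(\alpha^2)\int F(s)^2e^{-|s|}\,ds.
\end{align*}
Let $p$ be an $\F_{j-1}$-measurable unit vector. Take for $F$ the inner product of $p$ with $g_l$, with $\tilde g_l-g_l$ or with $\tilde g_l$, and sum over $l$. We have $\sum_l\langle p,g_l(s)\rangle^2\leq\|G(s)\|^2$, and similarly in the other two cases. Thus~\eqref{eq:norms} yields
\[
\sum_l\E\langle p,h_l\rangle^2=O(1),\qquad\sum_l\E\langle p,(\tilde h_l-h_l)/\alpha\rangle^2=O(1).
\]

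By~\eqref{eq:columns}, both $|h_l|$ and $|\tilde h_l-h_l|/\alpha$ are $O(\sqrt\eta(1+|X_l|))$. Replace these variables by zero when $|X_l|>\log n$. The probability that this changes any of them, and the change in their means, are smaller than any fixed power of $1/n$. Now apply~\eqref{eq:bernstein} with $d=1$, $v=O(1)$ and $b=O(\sqrt\eta\log n)=O(1/\log n)$. Using~\eqref{eq:mean} and $\alpha\geq n^{-8}$, we find that, except with probability $n^{-20}$,
\begin{equation}\label{eq:concentration}
|\langle p,z\rangle|=O(\sqrt{\log n}),\qquad|\langle p,\tilde z-z\rangle|=O(\alpha\sqrt{\log n}).
\end{equation}

\vspace{1mm}
\noindent{\em The new tilts.}
Apply~\eqref{eq:concentration} in the directions of $p_i$, $\tilde p_i$ and $\tilde p_i-p_i$. By~\eqref{eq:dual},
\[
|\langle p_i,z\rangle|=O(\sqrt{\eta\log n})=o(1/J)
\]
and
\begin{align*}
|\langle\tilde p_i,\tilde z\rangle-\langle p_i,z\rangle|&\leq|\langle\tilde p_i-p_i,z\rangle|+|\langle\tilde p_i,\tilde z-z\rangle|\\
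&=O(\alpha\sqrt{\eta\log n})=O\left(\frac{\sqrt{c_0}\,\tau\eps}{\sigma_j\log n}\right).
\end{align*}
These bounds hold for all $i\in I_{j+1}$ and all $n^7$ grid times, except with probability at most $n^{-2}$. The first shows that step $j+1$ is regular. Since $J\leq8\log n$, the second gives~\eqref{eq:speed} for step $j+1$ if $c_0$ is a small enough absolute constant.
\end{proof}

\subsection{End of the proof}\label{sec:end}
Fix an outcome for which the conclusion of Proposition~\ref{prop:tilts} holds. Put $y_i(t)=y_i^{J-1}(t)$ on the grid and interpolate linearly. By~\eqref{eq:quantile} and~\eqref{eq:speed}, the slopes of $y_i$ lie in $[1-\eps,1+\eps]$.

At step $J$ every cell is active, so~\eqref{eq:drift} vanishes for all $c$. At grid times this gives $|Z_c^{J-1}|\leq3K\sigma_J\sum_i|q_{ic}|$. The Gaussian weights in $Z_c^{J-1}$ are $1+O(K\sigma_J)$. Multiplying by $\sqrt{w_c}$, we obtain
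\[
\Bigl|\sum_{i\in I}a_{ic}e^{\I\lambda_{ic}y_i(t)}\Bigr|=O(K\sigma_J)\sum_{i\in I}|a_{ic}|.
\]
Sum over $c$ and recall that $\sigma_J\leq n^{-4}$. At grid times, the sum~\eqref{eq:sum} is then $O(nK^2\sigma_J)=o(1)$. Its Lipschitz constant is $O(nK^2)$ and $\tau=2\pi n^{-6}$, so it is $o(1)$ uniformly on $\R$. The discarded coefficients also contribute $o(1)$. This proves Proposition~\ref{prop:cancel}.\qed

\section{Conclusion}\label{sec:conclusion}
Under hard latency bounds, a WDM PON with tunable transmitters and divisible traffic needs the $U$ wavelengths given by~\eqref{eq:u}. For a common switch overhead, $O(\log^8L)$ more are enough, provided $u_i<t_i$ for every ONU. To this accuracy the optimal capacity depends on the traffic only through its loads, and its boundary is described by an extension of the mean field equation of~\cite{AFRR}. The square root margin suggested by independent ONUs is not needed.

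Several questions remain. The exponent $8$ has not been optimized, and we do not know whether a bounded margin suffices for a common overhead. The constants are too large to be useful for networks of present size. Finally, the timetable leaves unfilled grants unused. It would be worthwhile to reallocate them so as to reduce packet delays while keeping the latency guarantee.

\end{document}
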